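# LARGE COVARIANCE MATRIX ESTIMATION IN SPECTRAL NORM UNDER A MINIMUM SIGNAL STRENGTH CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex penalties give oracle rates for sparse covariance matrices when every nonzero entry exceeds a large multiple of $\sqrt{\log d/n}$. We study weaker signals under the spectral norm, where the worst-case and oracle rates differ polynomially. Consider $n$ Gaussian observations with a $d\times d$ correlation matrix of bounded norm. Each row has at most $k\le\sqrt d/2$ nonzero off-diagonal entries, all of magnitude at least $b/\sqrt n$.

For $n\ge k^2\log^{20}d$ and every $b\le5\sqrt{\log d}$, we determine the minimax risk up to powers of $\log d$. It is given by a linear program on the real line, and a sparse positive definite estimator attains it.

Suppose further that $\log\log d\ll\log k\ll\log d$ and $b=\sqrt{2\log(d/k)}+x\sqrt{\log k}$. For $x\le0$ the risk is then $k^{\alpha(x)+o(1)}/\sqrt n$, where $\alpha$ is given by the semicircle distribution function. The exponent leaves $1$ at $x=-2/\pi$ and equals $3/4$ at $x=0$. The oracle exponent $1/2$ is attained for $x\ge2/\pi$ and is unattainable for $x\le0.46$. In the same regime, monotone shrinkage rules such as SCAD and MCP have exponent at least $1$ at $x=0$ and cannot reach $1/2$ for $x<1$.

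***Index Terms*—** Covariance estimation, sparsity, oracle rate, minimum signal strength, minimax risk.

## 1. INTRODUCTION

Sparse covariance matrices are usually estimated by shrinking the entries of the sample covariance matrix (SCM) $S$ [1–3]. A log-determinant barrier makes the result positive definite [4]. To reduce the shrinkage bias, Wei and Zhao [5] studied

$$\min_{\Sigma\succ0}\Big\{\tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\sum_{i\ne j}p_\lambda(|\Sigma_{ij}|)\Big\}\tag{1}$$

with a non-convex penalty such as SCAD [6] or MCP [7]. Under a minimum signal strength condition, their estimator attains the Frobenius rate of an oracle that knows the support. This saves a factor $\sqrt{\log d}$.

Bias costs much more in the spectral norm, which controls eigenvalues and principal components. With $k$ nonzero entries per row and no signal condition, Cai and Zhou [8] obtained the minimax rate $k\sqrt{\log d/n}$; see [9] for a refined upper bound. The oracle attains $\sqrt{k/n}$ up to logarithms [10], and so does hard thresholding when the signal is strong enough for exact support recovery [11]. To our knowledge, the minimax rate between these two cases has not been determined.

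For a single sparse vector under Euclidean loss, the transition is understood. It occurs at the level $\sqrt{2\log(d/k)}$, above which almost all of the support can be recovered [12, 13]. In this paper we show that the spectral norm behaves differently. For Gaussian data with unit variances, in the parameter ranges stated below, we obtain three results.

- The minimax risk is, up to logarithms, the value of a scalar linear program. Its dual yields an optimal entrywise estimator.
- For $\log\log d\ll\log k\ll\log d$, we evaluate the program at and below the level $\sqrt{2\log(d/k)}$. The risk improves polynomially before this level is reached, and at this level it is $k^{3/4+o(1)}/\sqrt n$.
- Monotone shrinkage is polynomially suboptimal at this level, however it is tuned. For $n\ge k^6$ this includes the stationary points of (1) with the $\ell_1$, SCAD or MCP penalty.

The reason is that entrywise errors with mean zero add up to order $\sqrt k$ in the spectral norm, while biases add up to order $k$. It therefore pays to reweight the visible entries so that they compensate, on average, for those lost in the noise.

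Several ingredients come from earlier work. The duality between bias–variance programs and testing is due to Donoho and Liu [14] and, for mixtures, Polyanskiy and Wu [15]. The row-by-row lower bound follows the scheme of [8]. Related scalar problems are the estimation of a support size under a minimum mass condition [16] and of the proportion of nonzero normal means [17]. The new ingredients are the two-sided reduction from the matrix problem, an extremal inequality for Gaussian convolutions (Lemma 10), and a self-duality that shows this inequality to be sharp.

## 2. PROBLEM FORMULATION

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma^*)$ rows. Put $S=X^\top X/n$ and $Y=\sqrt n\,S$. Fix $\kappa\ge2$, and write $\|\cdot\|$ for the spectral norm.

Let $\mathcal U(k,b)$ be the set of correlation matrices with $\|\Sigma^*\|\le\kappa$ that have at most $k$ nonzero off-diagonal entries per row, each of magnitude at least $b/\sqrt n$. We study

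$$\mathcal R=\inf_{\widehat\Sigma}\sup_{\Sigma^*\in\mathcal U(k,b)}\mathbb E\|\widehat\Sigma-\Sigma^*\|.$$

Throughout,

$$L=\log d,\qquad\Delta=L^{-1/2},\qquad B=L^4.$$

We write $a\lessapprox a'$ if $a\le C_\kappa L^Ca'$, where $C$ is absolute and $C_\kappa$ depends only on $\kappa$. We write $a\approx a'$ if this holds in both directions. The $N(0,\eta^2)$ density is $\phi_\eta$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. The total variation norm of a signed measure is $\|\nu\|_1$.

**Assumption 1.** *The dimension $d$ exceeds a sufficiently large constant, $2\le k\le\sqrt d/2$, $0<b\le5\sqrt L$, and $n\ge kL^{20}$.*

Define

$$t_0=\sqrt{2\log\frac d{\min(n,k^2)}},\qquad t_1=\sqrt{2\log\frac dk},\qquad w(y)=1+de^{-y^2/2}+ke^{-(b-y)_+^2/2}.$$

Up to logarithms, $w(y)$ bounds the number of entries of size about $y$ in one row of $Y$.

## 3. OPTIMIZATION ALGORITHM

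### 3.1. A Linear Program and Its Dual

**Definition 2.** Let $|b|,|t|\le6\sqrt L$. Let $W:\mathbb R\to[1,\infty)$ be such that $\log W$ is $2\sqrt L$-Lipschitz. Set

$$\omega(b,t,W)=\sup\big\{\nu(\mathbb R):\ \|\nu\|_1\le k,\ \ |\nu*\phi|\le W\text{ on }[t,\infty)\big\},\tag{2}$$

where $\nu$ ranges over signed measures on $[b,B]$. We put $\omega^*=\omega(b,t_0,\sqrt w)$.

The weight $\sqrt w$ is allowed because $|w'|\le2\sqrt{2L}\,w$. Taking $\nu=\sqrt k\,\delta_b$ shows that $\sqrt k\le\omega^*\le k$.

The constraints in (2) hold automatically beyond $2B$. The ball $\|\nu\|_1\le k$ is weak-\* compact, so Sion's minimax theorem gives

$$\omega(b,t,W)=\inf_\mu\Big\{k\max_{\theta\in[b,B]}|1-(\mu*\phi)(\theta)|+\int W\,d|\mu|\Big\},\tag{3}$$

where $\mu$ ranges over signed measures on $[t,2B]$. The two terms represent bias and standard deviation.

A solution within a factor two of the optimum suffices. Any such solution has $\|\mu\|_1\le2k$, so $\mu$ and $\theta$ may be restricted to grids of mesh $d^{-2}$. This gives a linear program of size polynomial in $d$ that does not involve the data.

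### 3.2. The Proposed Estimator

A solution of (3) is turned into a smooth function by formula (6) below.

**Lemma 3.** *Let $\omega=\omega(b,t,W)$. There is a smooth function $u$ such that:*

*(a) $u=0$ on $(-\infty,t-2\Delta]$ and $u=1$ on $[3B/4,\infty)$;*

*(b) $|u(y)|+|u'(y)|+|u''(y)|\lessapprox\omega/W(y)+\mathbf 1\{y\ge B/4\}$;*

*(c) $(1+|\theta|)\,|1-(u*\phi)(\theta)|\lessapprox\omega/k$ for all $\theta\ge b$.*

**Algorithm 1: The Bias-Compensated Entrywise Estimator.**

> **Input:** $S,n,k,b$.
>
> 1. Solve (3) for $(b,t_0,\sqrt w)$ and form $u$.
> 2. Let $g$ be the odd function with $g(y)=yu(y)-u'(y)$ for $y\ge0$.
> 3. Set $\widetilde\Sigma_{ii}=1$ and $\widetilde\Sigma_{ij}=g(Y_{ij})/\sqrt n$ for $i\ne j$.
>
> **Output:** $\widehat\Sigma=\widetilde\Sigma+\big(n^{-1/2}-\lambda_{\min}(\widetilde\Sigma)\big)_+I$.

## 4. THEORETICAL RESULTS

### 4.1. Assumptions

The upper bounds need only Assumption 1. The lower bounds also use a sample size condition of the type imposed in [8].

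**Assumption 4.** *$n\ge k^2L^{20}$.*

All matrices in our lower bounds have eigenvalues in $[1/2,2]$. These bounds therefore remain valid under the eigenvalue condition of [5].

### 4.2. Statistical Analysis

We first identify the minimax risk.

**Theorem 5.** *Under Assumption 1, the output of Algorithm 1 is positive definite and satisfies*

$$\sup_{\Sigma^*\in\mathcal U(k,b)}\mathbb E\|\widehat\Sigma-\Sigma^*\|\lessapprox\omega^*/\sqrt n.$$

*With probability at least $1-d^{-4}$, it has $\lessapprox\min(n,k^2)$ nonzero entries per row. If Assumption 4 also holds, then*

$$\mathcal R\approx\omega^*/\sqrt n.$$

Next we evaluate $\omega^*$. Let

$$F(x)=\frac12+\frac{\arcsin x+x\sqrt{1-x^2}}{\pi},\qquad|x|\le1,$$

be the semicircle distribution function, extended by $0$ and $1$. With $r(x)=1+x_+^2/2$, define

$$\alpha(x)=1-\frac12F\Big(\frac{\pi x}2\Big),\qquad\underline\alpha(x)=1-\frac{r(x)}2F\Big(\frac{\pi x}{2\sqrt{r(x)}}\Big).$$

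These functions agree for $x\le0$. Put $x_j=(b-t_j)/\sqrt{\log k}$ for $j=0,1$.

**Theorem 6.** *Under Assumption 1, $\omega^*\lessapprox k^{\alpha(x_1)}$. If also $x_0\le1$, then $\omega^*\gtrapprox k^{\underline\alpha(x_0)}$.*

In particular, at $b=t_1$ the proposed estimator has risk $\lessapprox k^{3/4}/\sqrt n$ throughout the range of Assumption 1. It is then consistent once $n$ exceeds $k^{3/2}$ by a sufficiently large power of $L$.

**Corollary 7.** *Suppose that Assumption 4 holds and that $d\to\infty$ with $\log\log d\ll\log k\ll\log d$. Let $b=\sqrt{2\log(d/k)}+x\sqrt{\log k}$ with $x$ fixed. If $x\le0$ or $x\ge2/\pi$, then*

$$\mathcal R=k^{\alpha(x)+o(1)}/\sqrt n.\tag{4}$$

*If $0<x<2/\pi$, then*

$$k^{\max\{1/2,\,\underline\alpha(x)\}-o(1)}\le\sqrt n\,\mathcal R\le k^{\alpha(x)+o(1)}.$$

*In particular, the oracle exponent $1/2$ is unattainable for $x\le0.46$.*

Indeed, in this regime $L=k^{o(1)}$ and $x_0-x_1\to0$. The last claim follows from $\underline\alpha(0.46)>0.502$ and the monotonicity of $\mathcal R$ in $b$.

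We finally compare with existing methods. A *monotone shrinkage estimator* has off-diagonal entries $g(Y_{ij})/\sqrt n$, where $g$ is nondecreasing and $0\le g(y)\le y$ for $y\ge0$. The diagonal is arbitrary, and $g$ may depend on the data.

**Theorem 8.** *Suppose that Assumptions 1 and 4 hold, that $L^{C_1}\le k\le d^{1/9}$ for a sufficiently large absolute constant $C_1$, and that $\sqrt L\le b\le t_0+\sqrt{\log k}$. There is a $\Sigma^*\in\mathcal U(k,b)$ at which every monotone shrinkage estimator satisfies*

$$\mathbb E\|\widehat\Sigma-\Sigma^*\|\gtrapprox k^{1-(x_0)_+^2/2}/\sqrt n.\tag{5}$$

*If $n\ge k^6$, then (5) also holds for every stationary point of (1) with the $\ell_1$ penalty, SCAD (parameter $a>2$) or MCP (parameter $a>1$). The values $\lambda,\tau\ge0$ may depend on the data.*

At $b=t_1$, the condition $k\le d^{1/9}$ gives $x_0^2\le1/14$. The exponent in (5) is then at least $27/28$, whereas Algorithm 1 achieves $3/4$. Table 1 evaluates the formulas at several signal levels.

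**Table 1.** Exponent of $k$ in the risk, in the regime of Corollary 7.

| $x$ | $-2/\pi$ | $-0.3$ | $0$ | $0.3$ | $2/\pi$ |
|---|---|---|---|---|---|
| Minimax | $1$ | $0.894$ | $3/4$ | $0.591$ to $0.606$ | $1/2$ |
| Monotone shrinkage, at least | $1$ | $1$ | $1$ | $0.955$ | $0.797$ |

*Remark 9.* The exponent $3/4$ has a short explanation. Since $\Phi(y)+\Phi(-y)=1$,

$$\tfrac12\nu(\mathbb R)^2=\int\Big(\int_\theta^\infty\nu*\phi\Big)\,d\nu(\theta).$$

If $b=t_1$ and $\nu$ is feasible for $\omega^*$, the inner integral is $\lessapprox\sqrt k$. Hence $\nu(\mathbb R)^2\lessapprox k^{3/2}$.

## 5. PROOFS

We repeatedly use that $W$ and $w$ change by at most a constant factor over distances $O(\Delta)$.

### 5.1. Proof of Lemma 3

Choose $\mu$ in (3) with objective at most $2\omega$, and note that $1\le\omega\le k$. Put $\eta=L^{-5/2}$ and $\gamma=\sqrt{1+\eta^2}$. Let $\tilde\mu$ be $\gamma$ times the image of $\mu$ under $v\mapsto b+\gamma(v-b)$. This map moves points of $[t,2B]$ by less than $\Delta$, and

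$$(\tilde\mu*\phi_\gamma)(\theta)=(\mu*\phi)\big(b+(\theta-b)/\gamma\big).$$

Smoothly truncate $\phi_\eta$ to a probability density $\psi$ supported on $[-\eta L,\eta L]$. We can arrange that $\psi-\phi_\eta$ has $L^1$ and $L^\infty$ norms at most $d^{-5}$, and that $|\psi|,|\psi'|,|\psi''|\lessapprox1$. Let $\chi$ be a smooth step of fixed shape that decreases from $1$ to $0$ on $[B/2,B/2+1]$. Define

$$1-u(y)=\int\psi(v-y)\,\chi\big(y-\eta^{-2}(v-y)\big)\,\big(dv-d\tilde\mu(v)\big).\tag{6}$$

On the support of the integrand, $|\eta^{-2}(v-y)|\le L^{7/2}$. So the factor $\chi$ equals $1$ for $y\le B/4$ and $0$ for $y\ge3B/4$. This proves (a). Part (b) follows from $|\tilde\mu|([y-\Delta,y+\Delta])\le C\omega/W(y)$.

For (c), let $V\sim N(\theta,1)$ and $Z\sim N(0,1)$ be independent. Then $V+\eta Z$ and $V-Z/\eta$ are independent, the Gaussian splitting used in [18]. Replacing $\psi$ by $\phi_\eta$ in (6) therefore gives

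$$1-(u*\phi)(\theta)=\big(1-(\tilde\mu*\phi_\gamma)(\theta)\big)\,\mathbb E\chi(V-Z/\eta)+O(d^{-4}).$$

For $\theta\in[b,B]$, this is $O(\omega/k)$. For $\theta>B$, parts (a) and (b) give $|1-(u*\phi)(\theta)|\lessapprox ke^{-\theta^2/32}$. ∎

### 5.2. Proof of Theorem 5: Upper Bound

Since $\omega^*\ge\sqrt k$ and $w\le3k$ beyond $B/4$, Lemma 3 gives

$$|g'(y)|+\frac{|g(y)|}{1+|y|}\lessapprox\frac{\omega^*}{\sqrt{w(|y|)}}.\tag{7}$$

Moreover, $g(y)=0$ for $|y|\le t_0-2\Delta$ and $g(y)=y$ for $|y|\ge B$. Here $t_0-2\Delta>1$.

*Step 1: row counts.* Write $\theta_{ij}=\sqrt n\,\Sigma^*_{ij}$ and $e_{ij}=Y_{ij}-\theta_{ij}$. Let $\xi_i=\|X_i\|_2/\sqrt n$, where $X_i$ is column $i$ of $X$. Regressing the other columns on $X_i$ gives

$$e_{ij}=\theta_{ij}(\xi_i^2-1)+\xi_iZ_{ij}.$$

The vector $(Z_{ij})_{j\ne i}$ is centered Gaussian, with covariance at most $\kappa I$ and variances $1-\theta_{ij}^2/n$.

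With probability at least $1-d^{-8}$, all $|\xi_i^2-1|\le C\sqrt{L/n}$ and all $|Z_{ij}|\le C\sqrt L$. On this event all $|e_{ij}|\le C'\sqrt L$, and

$$|e_{ij}-Z_{ij}|\le L^5/\sqrt n\le\Delta\qquad\text{whenever }|\theta_{ij}|\le2B.\tag{8}$$

The bound (8) also holds with $Z_{ij}$ standardized to unit variance.

Fix $i$ and a set $J$ of at most $N$ indices $j\ne i$ with $|\theta_{ij}|\le2B$. For $y\ge0$, the Euclidean norm of $((|Z_{ij}|-y)_+)_{j\in J}$ has mean at most $(Ne^{-y^2/2})^{1/2}$. It is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector. Applying Gaussian concentration on a grid of mesh $\Delta$ in $[0,C'\sqrt L]$, together with (8), gives

$$\#\{j\in J:|e_{ij}|\ge y\}\lessapprox1+Ne^{-y^2/2}\quad\text{for all }y\ge0,\tag{9}$$

outside a further event of probability $d^{-8}$. Summing over dyadic values of the right side yields

$$\sum_{j\in J}\big(1+Ne^{-e_{ij}^2/2}\big)^{-1}\lessapprox1.$$

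Apply this in each row to the zero entries, with $N=d$, and to the nonzero entries with $|\theta_{ij}|\le2B$, with $N=k$. In both cases $w(|Y_{ij}|)\ge1+Ne^{-e_{ij}^2/2}$. The at most $k$ remaining entries have $w(|Y_{ij}|)\ge k$.

Let $G_{ij}=g'(Y_{ij})$ for $i\ne j$ and $G_{ii}=0$. Let $J_i=\{j\ne i:|Y_{ij}|\ge t_0-2\Delta\}$. By (7) and (9),

$$\max_i\sum_jG_{ij}^2\lessapprox(\omega^*)^2,\qquad\max_i|J_i|\lessapprox\min(n,k^2).\tag{10}$$

The Gaussian singular value bound and a union bound give $\|S_{JJ}\|\le C\kappa(1+|J|L/n)$ for all $J$, with probability at least $1-d^{-8}$. Let $\mathcal E$ be the intersection of all these events. Then $\mathbb P(\mathcal E^c)\le d^{-4}$, which proves the sparsity claim.

*Step 2: bias.* Let $Z\sim N(0,1)$ and $\theta\ge b$. Gaussian integration by parts gives

$$\mathbb E\big[(\theta+Z)u(\theta+Z)-u'(\theta+Z)\big]=\theta\,(u*\phi)(\theta).$$

By (7), the negative half-line contributes at most $\int_0^\infty|g|\phi\lessapprox\omega^*/\sqrt d$ to $\mathbb Eg(\theta+Z)$. Lemma 3(c) and symmetry now give

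$$|\mathbb Eg(\theta+Z)-\theta|\lessapprox\omega^*/k\qquad(|\theta|\ge b).$$

To pass to $Y_{ij}$, put $h(y)=y-g(y)$. This function vanishes outside $[-B,B]$ and satisfies $|h|\lessapprox k$. The bias of $g(Y_{ij})$ is $-\mathbb Eh(Y_{ij})$. There are three cases.

- If $\theta_{ij}=0$, the bias is zero by symmetry.
- If $|\theta_{ij}|>2B$, its magnitude is $\lessapprox kd^{-8}$.
- Otherwise, let $Z$ be the standardized $Z_{ij}$. On the event (8), the bound (7) gives
$$|h(Y_{ij})-h(\theta_{ij}+Z)|\lessapprox n^{-1/2}\big(1+\omega^*k^{-1/2}e^{Z^2/4}\big).$$
The right side has expectation $\lessapprox\omega^*/k$, because $n\ge k$. The complementary event contributes $\lessapprox kd^{-8}$.

Bounding the spectral norm by absolute row sums, we obtain $\|\mathbb E\widetilde\Sigma-\Sigma^*\|\lessapprox\omega^*/\sqrt n$.

*Step 3: fluctuation.* We use two standard inequalities.

- If $X'$ is an independent copy of $X$ and $T$ is smooth with polynomially bounded derivative, then $\mathbb E\|T(X)-\mathbb ET(X)\|\le\frac\pi2\mathbb E\|DT(X)[X']\|$ [19].
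- A centered Gaussian $d\times d$ matrix $M$ satisfies $\mathbb E\|M\|\le\sqrt{2v\log(2d)}$, where $v=\max\{\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\}$ [20, Theorem 4.1.1].

For $T=\sqrt n\,\widetilde\Sigma$ we have $DT(X)[X']=M+M^\top$, where $M=G\odot(X'^\top X)/\sqrt n$ and $\odot$ is the entrywise product. Let $D_i=\operatorname{diag}(G_{i1},\dots,G_{id})$. Conditionally on $X$,

$$\mathbb EMM^\top=\Sigma^*\odot\big(G\operatorname{diag}(S)G\big),\qquad\mathbb EM^\top M=\sum_iD_iSD_i.$$

By Schur's inequality, the first matrix has norm at most $\kappa\max_i\sum_jG_{ij}^2S_{jj}$. The second is dominated by $\max_i\|S_{J_iJ_i}\|\sum_iD_i^2$. Thus (10) gives $v\lessapprox(\omega^*)^2$ on $\mathcal E$.

Everywhere, $v\le\kappa d\|g'\|_\infty^2\operatorname{tr}S$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $\lessapprox\omega^*/d$ to $\mathbb E\sqrt v$. Hence $\mathbb E\|\widetilde\Sigma-\mathbb E\widetilde\Sigma\|\lessapprox\omega^*/\sqrt n$.

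Finally, $\|\widehat\Sigma-\Sigma^*\|\le2\|\widetilde\Sigma-\Sigma^*\|+n^{-1/2}$. ∎

### 5.3. Proof of Theorem 5: Lower Bound

First take the support to be a fixed star with $k$ edges, each of value $b/\sqrt n$ or $(b+c)/\sqrt n$. Neighboring hypotheses have Kullback–Leibler divergence $O(c^2)$. For a small constant $c$, Assouad's lemma gives $\mathcal R\ge c'\sqrt{k/n}$. We may therefore assume that $\omega^*\ge L^C\sqrt k$ for any fixed $C$. In particular, $k\ge L^2$.

*Step 1: two priors.* Take a feasible measure for $\omega^*$ with mass at least $\omega^*/2$. The first moments of its translates by $\Delta$ and $2\Delta$ differ by at least $\Delta\omega^*/2$. So one translate, with a suitable sign, is a measure $\nu$ on $[b+\Delta,B+1]$ with

$$\int\theta\,d\nu(\theta)\ge\Delta\omega^*/4.$$

Let $\rho=|\nu|+k\operatorname{Unif}[b+\Delta,3B]$, and let $\check\rho,\check\nu$ be the reflections of $\rho,\nu$ about zero. For $\varepsilon\in(0,1]$, define probability measures

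$$\pi_\pm=p_0\delta_0+\frac{\rho+\check\rho\pm\varepsilon(\nu-\check\nu)}{8d},\qquad1-p_0\le\frac k{2d}.$$

Let $\bar\pi$ be their average, $\Lambda=8d\,\bar\pi*\phi$, and $f=(\nu-\check\nu)*\phi$. Then $|f|\le\Lambda$. On $[0,2B]$ we also have $w\lessapprox1+\Lambda$.

We claim that $|f|\lessapprox\sqrt w$ on $[0,2B]$. For $\nu*\phi$ on $y\ge t_0+2\Delta$, this follows from feasibility. For $0\le y\le t_0+2\Delta$, it follows from $|\nu*\phi|\le k$ and $de^{-t_0^2/2}=k^2$. The reflected term is at most $k\phi(y)\le\sqrt{w(y)}$.

Considering separately $\Lambda\ge1$ and $\Lambda<1$, we get $f^2/\Lambda\lessapprox1$ on $[0,2B]$. Also $\int_{2B}^\infty|f|\le1$. By symmetry,

$$\chi^2(\pi_\pm*\phi\,\|\,\bar\pi*\phi)=\frac{\varepsilon^2}{8d}\int\frac{f^2}\Lambda\lessapprox\frac{\varepsilon^2}d.$$

Let $D=\lfloor d/2\rfloor$. We can thus choose $\varepsilon\gtrapprox1$ so that

$$\operatorname{TV}\big((\pi_+*\phi)^{\otimes D},(\pi_-*\phi)^{\otimes D}\big)\le0.03.\tag{11}$$

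*Step 2: the matrix prior.* Put $\sigma^2=1-3L^{-6}$, and draw independent uniform signs $s_1,\dots,s_D$. Let $\Theta$ be a $D\times D$ matrix whose row $i$ consists of independent draws from $\pi_{s_i}$, multiplied by $\sigma$.

Let $\mathcal V$ be the event that every row and column of $\Theta$ has at most $k$ nonzero entries. The expected counts are at most $k/4$, so $\mathbb P(\mathcal V^c)\le d(e/4)^k=o(1)$. On $\mathcal V$ set

$$\Sigma^*=\begin{pmatrix}I&\Theta/\sqrt n\\\Theta^\top/\sqrt n&I\end{pmatrix},$$

adding an independent coordinate if $d$ is odd. Otherwise set $\Sigma^*=I$. We have $\|\Sigma^*-I\|\le3kB/\sqrt n\le1-\sigma^2$ and $\sigma(b+\Delta)\ge b$. Hence $\Sigma^*\in\mathcal U(k,b)$.

*Step 3: each sign is hard to guess.* Fix $i\le D$. Let $\theta\in\mathbb R^{d-1}$ be row $i$ of $\Theta$, padded with zeros. Let $\Sigma_0$ be the displayed matrix with coordinate $i$ deleted. It depends only on the other rows of $\Theta$.

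On $\mathcal V$, given $X_i$, the remaining data have mean $X_i\theta^\top/\sqrt n$ and independent rows with covariance $\Sigma_0-\theta\theta^\top/n$. Modify the experiment by replacing this mean and covariance with $X_i\theta^\top/\|X_i\|_2$ and $\Sigma_0$. The Kullback–Leibler cost is at most

$$C(\|\theta\|_2^4+\|\theta\|_2^2)/n=O(k^2B^4/n)=o(1).$$

Use this modified law whenever the other rows alone satisfy the degree bounds, and use pure noise otherwise. The joint law of parameters and data changes by $o(1)$ in total variation.

In the modified experiment, condition on the other rows and suppose that they satisfy the degree bounds. Then $X_{-i}^\top X_i/\|X_i\|_2\sim N(\theta,\Sigma_0)$ is sufficient. Since $\Sigma_0\succeq\sigma^2I$, it can be generated from a draw of $N(\theta,\sigma^2I)$. By (11), every guess of $s_i$ in the original experiment is therefore wrong with probability at least $0.45$.

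*Step 4: the loss.* Given $s_i$, the row sum $r_i=\sum_j\Theta_{ij}$ has mean $s_iR$, where $R\gtrapprox\omega^*$, and variance at most $9kB^2$. By our reduction to large $\omega^*$, Chebyshev's inequality gives $\mathbb P(|r_i-s_iR|>R/2)\le0.05$.

For any estimator, let $\hat r_i$ be the row sums of the corresponding block of $\sqrt n\,\widehat\Sigma$. Apply Step 3 to the guess $\operatorname{sign}\hat r_i$. With probability at least $1/3$, both $\mathcal V$ and $|\hat r_i-r_i|\ge R/2$ hold. On $\mathcal V$,

$$\sqrt n\,\|\widehat\Sigma-\Sigma^*\|\ge\frac1D\sum_i|\hat r_i-r_i|.$$

Hence $\sqrt n\,\mathcal R\ge R/6$. ∎

### 5.4. Proof of Theorem 6

The main step is the following inequality. The change of variables in its proof comes from the hodograph method for free boundary problems, as used in [21].

**Lemma 10.** *Let $\nu$ be a signed measure on $[0,\infty)$ with $\|\nu\|_1\le1$, and let $f=\nu*\phi$. Let $a\in\mathbb R$ and $H>0$. If $|f|\le e^{-H^2/2}$ on $[a,\infty)$, then*

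$$\sup_{\mathbb R}|f|\le\exp\Big\{-\frac{H^2}2F\Big(-\frac{\pi a}{2H}\Big)\Big\}.$$

*Proof.* Put $x=\pi a/(2H)$. The case $x\ge1$ is trivial. The case $x\le-1$ follows by increasing $a$ and letting $x\downarrow-1$. So write $x=\tanh c$, and put $v=H/\cosh c$.

The function $f$ is entire and satisfies

$$\log|f(z)|\le\tfrac12(\operatorname{Im}z)^2-\tfrac12\min(\operatorname{Re}z,0)^2.\tag{12}$$

On the strip $|\operatorname{Im}\zeta|<\pi/2$, define the analytic functions

$$s=v\sinh\zeta,\qquad A=\frac2\pi\arctan e^{c-\zeta},\qquad z=sA-\frac v\pi e^{-c},$$

$$P=\frac{H^2-s^2}2A+\frac{v^2}{2\pi}\sinh(\zeta+c).$$

We show that the subharmonic function

$$\Psi=\log|f(z)|+H^2/2-\operatorname{Re}P$$

is nonpositive. On the boundary $\zeta=y\pm i\pi/2$, both $s$ and $\sinh(\zeta+c)$ are purely imaginary.

- If $y>c$, then $\operatorname{Re}A=0$ and $\operatorname{Re}P=0$. Moreover, $z$ is real, and
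$$z=\frac{2v}\pi\cosh y\,\operatorname{artanh}(e^{c-y})-\frac v\pi e^{-c}\ge\frac{2v}\pi\sinh c=a.$$
So $\Psi\le0$ by hypothesis.
- If $y<c$, then $\operatorname{Re}A=1$. Hence $|\operatorname{Im}z|=|s|$ and $\operatorname{Re}P=(H^2+|s|^2)/2$. So $\Psi\le0$ by (12).

Next we check that $\Psi$ is bounded above.

- Near $c\pm i\pi/2$, the real part of $A$ is bounded and its imaginary part grows logarithmically. The quantities $\operatorname{Re}s$ and $\operatorname{Im}s^2$ vanish at least linearly there. So $\operatorname{Im}z$ and $\operatorname{Re}P$ are bounded.
- As $\operatorname{Re}\zeta\to+\infty$, we have $z\to a$ and $P\to0$.
- As $\operatorname{Re}\zeta\to-\infty$, expanding $A=1-\frac2\pi\arctan e^{\zeta-c}$ gives $z=s+O(|s|^{-2})$ and $P=-s^2/2+O(1)$. Since $\operatorname{Re}s\le0$, (12) again bounds $\Psi$.

The maximum principle, with finitely many exceptional boundary points, now gives $\Psi\le0$.

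We have

$$A'=-\frac1{\pi\cosh(\zeta-c)},\qquad H^2+s^2=v^2\cosh(\zeta+c)\cosh(\zeta-c),$$

and therefore $P'=-sz'$. For real $\zeta$, we have $s'>|s|$ and $A\ge|A'|$, so $z'>0$. Thus $z$ maps $\mathbb R$ onto $(-\infty,a)$, and $P$ is largest on $\mathbb R$ at $\zeta=0$. Its value there is

$$P(0)=\frac{H^2}{2\pi}\Big(2\arctan e^c+\frac{\sinh c}{\cosh^2c}\Big)=\frac{H^2}2F(x).$$

The claim follows from $1-F(x)=F(-x)$. ∎

For constant weights, Lemma 10 also yields a matching lower bound, by exchanging the roles of $b$ and $t$.

**Lemma 11.** *Let $W\in[1,k)$ be constant, $H=\sqrt{2\log(k/W)}$, and $|b|,|t|\le5\sqrt L$. Then*

$$\omega(b,t,W)\approx k\,(W/k)^{q},\qquad q=F\Big(\frac{\pi(b-t)}{2H}\Big).$$

*Proof.* Let $\nu$ be feasible. Apply Lemma 10 to $\nu/k$ translated by $-b$, with $a=t-b$. This gives $\|\nu*\phi\|_\infty\le k(W/k)^q$. Since

$$\nu(\mathbb R)=\int\nu*\phi\le4B\|\nu*\phi\|_\infty+1,$$

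the upper bound follows. This argument is valid for $|b|,|t|\le6\sqrt L$.

For the lower bound, put $\omega'=\omega(t-\Delta,b+2\Delta,W)$. A point mass shows that $\omega'\ge W$. Since $F$ is Lipschitz and $H\Delta\le1$, the upper bound gives

$$\omega'\lessapprox k(W/k)^{1-q}.$$

Let $u$ be the function of Lemma 3 for this exchanged program, and set

$$d\nu(y)=\big(u(y)-u(y-\Delta)\big)\,dy.$$

By (a), $\nu$ is supported on $[b,B]$ and has mass $\Delta$. By (b), $\|\nu\|_1\lessapprox\omega'/W$. By (c), $|\nu*\phi|\lessapprox\omega'/k$ on $[t,\infty)$.

So $\nu$, multiplied by a suitable factor $\approx kW/\omega'$, is feasible for the original program. Hence

$$\omega(b,t,W)\gtrapprox kW/\omega'\gtrapprox k(W/k)^q.\qquad∎$$

We now prove Theorem 6. On $[t_1,\infty)$ we have $w\le3k$, and $t_0\le t_1$. Therefore

$$\omega^*\le2\,\omega(b,t_1,\sqrt k)\lessapprox k^{\alpha(x_1)}.$$

On $[t_0,\infty)$ we have $\sqrt w\ge W:=k^{1-r(x_0)/2}$, and $W\ge1$ when $x_0\le1$. Therefore

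$$\omega^*\ge\omega(b,t_0,W)\gtrapprox k^{\underline\alpha(x_0)}.\qquad∎$$

### 5.5. Proof of Theorem 8

Take disjoint sets $U,V\subset\{1,\dots,d-1\}$ of size $k$. Let $\Sigma^*$ equal $b/\sqrt n$ on $U\times V$ and $V\times U$, and agree with $I$ elsewhere. Put $y_0=\sqrt{2\log(d/(k^2L))}$.

With probability $1-O(1/k)$, the following three statements hold.

- At least $k^2$ off-diagonal entries in row $d$ of $Y$ exceed $y_0$. Indeed, given $X_d$, at least $d/2$ of these entries are independent $N(0,\xi_d^2)$. When $|\xi_d-1|\le1/L$, each exceeds $y_0$ with probability at least $ck^2\sqrt L/d$.
- All entries of $Y$ on $U\times V$ are at least $2$. By (8) and $b\ge\sqrt L$, this fails with probability at most $k^2d^{-1/3}\le1/k$.
- $|S_{11}-1|\le k/\sqrt n$.

Work on this event. We treat, more generally, estimators with off-diagonal entries $g(\widetilde Y_{ij})/\sqrt n$, where $g$ is a monotone shrinkage rule and $|\widetilde Y_{ij}-Y_{ij}|\lessapprox1/k$. For large $C_1$, this perturbation is at most $\Delta$. Let

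$$N=\#\{(i,j)\in U\times V:Y_{ij}\le y_0-2\Delta\},\qquad E=\frac1k\sum_{U\times V}(Y_{ij}-b).$$

If $g(y_0-\Delta)\ge1/2$, then row $d$ gives

$$\sqrt n\,\|\widehat\Sigma-\Sigma^*\|\ge k/2\ge N/(2k).$$

Otherwise, $g(\widetilde Y_{ij})\le\widetilde Y_{ij}-1/2$ on the $N$ counted pairs, and $g(\widetilde Y_{ij})\le\widetilde Y_{ij}$ on the rest of $U\times V$. We then test the error against the normalized indicators of $U$ and $V$. In either case,

$$\sqrt n\,\|\widehat\Sigma-\Sigma^*\|\ge N/(2k)-|E|-L^C.\tag{13}$$

We have $\mathbb EE^2\le2$. By (8) and $t_0-y_0=O(\log L/\sqrt L)$,

$$\mathbb EN\ge k^2\big(\Phi(y_0-3\Delta-b)-d^{-8}\big)\gtrapprox k^{2-(x_0)_+^2/2}.$$

The exceptional event contributes $O(1)$ to $\mathbb EN/k$. Since $x_0\le1$ and $k\ge L^{C_1}$, taking expectations in (13) proves (5).

Now let $\widehat\Sigma$ be a stationary point of (1), with $n\ge k^6$. If $\|\widehat\Sigma-\Sigma^*\|\ge k/\sqrt n$, then (13) already holds. Otherwise,

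$$\|\widehat\Sigma-I\|\le k(1+b)/\sqrt n\le1/2.$$

The diagonal equation $\widehat\Sigma_{11}-S_{11}=\tau(\widehat\Sigma^{-1})_{11}$ then gives $\tau\lessapprox k/\sqrt n$.

For each listed penalty, $y+p_\lambda'(y)$ is strictly increasing on $(0,\infty)$. The off-diagonal equations therefore take the form $\sqrt n\,\widehat\Sigma_{ij}=g(\widetilde Y_{ij})$, where $g$ is a monotone shrinkage rule and

$$\widetilde Y_{ij}=Y_{ij}+\sqrt n\,\tau(\widehat\Sigma^{-1})_{ij}.$$

Here $|\widetilde Y_{ij}-Y_{ij}|\lessapprox k^2/\sqrt n\le1/k$, so (13) applies again. ∎

## 6. CONCLUSION

For sparse Gaussian correlation matrices with $k\le\sqrt d/2$ and $n\ge k^2\log^{20}d$, we have determined up to logarithms how the minimax spectral risk depends on the minimum signal strength. The optimal estimator remains entrywise and comes from a linear program. Near the critical signal level, under the conditions of Theorem 8, it improves on the usual non-convex penalties by a power of $k$.

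Some questions remain. We have not evaluated the program in closed form for $0<x<2/\pi$, or when $k$ is a fixed power of $d$. In particular, the constant at which the oracle exponent is first reached is only located in $[0.46,\,2/\pi]$. The logarithmic factors have not been optimized, and the estimator requires known variances and known values of $k$ and $b$.
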